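# A SHORT CONVERGENCE PROOF FOR FENCHEL-YOUNG LIFTED TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LIFTY trains a neural network without backpropagation: it resets the activations by a forward pass, then updates each block of a lifted objective once. Its main guarantee is that limit points are stationary for both the lifted and the original objective. Under the Kurdyka–Łojasiewicz (KL) property, the whole sequence converges. We give a short proof of these statements. One elementary inequality handles all three update rules, and the gradient of the lifted objective is needed only at points where at most two layers contribute to it. The proof requires neither bounded iterates nor a particular update order. It makes explicit two conditions on the output step size that the original proof also uses, and we show that neither can be omitted.

## 1 INTRODUCTION

Lifted methods train a neural network by treating its activations as free variables and penalizing their deviation from the forward pass. The resulting updates are local, but they optimize a surrogate, so their relation to the training loss needs proof. Anonymous (2026) establishes such a relation for the algorithm LIFTY. Theorems 1 and 2 of that paper concern the stationarity of limit points, and its Theorem 3 concerns convergence of the iterates.

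The original analysis proceeds block by block. Its longest step bounds the gradient at the end of an iteration, when all $2L-1$ blocks of an $L$-layer network have moved. We avoid this step by looking earlier in the iteration. A penalty that is still zero is at its minimum, so its gradient vanishes. Just after the last activation has been updated, this holds for every penalty but one, whatever the depth.

Table 1: The two proofs compared.

| | Anonymous (2026) | This note |
|---|---|---|
| Descent estimates | three, one per update rule | one |
| Stationarity | each block, then a generalized chain rule | the loss term only |
| Gradient bound | all $2L-1$ blocks | four explicit blocks |
| KL inequality | made uniform on the cluster set | used at one point |
| Bounded iterates | assumed | not needed |

This note makes two contributions:

- **A shorter proof of all three theorems.** Beyond textbook facts of convex analysis, the argument is self-contained and uses no lemma of the original paper.
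- **A precise statement of the step-size hypotheses.** Read literally, the original Theorems 1 and 2 fail if the output step size decays too fast, or if it is bounded using the smoothness constant of the hidden layers. One scalar network exhibits both failures.

The proofs are in Appendix B.

**Notations.** We write $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices, and $\|\cdot\|_2$ for the spectral norm. The network has $L\ge2$ layers, weights $W=(W_1,\dots,W_L)$ and activations $X=(X_2,\dots,X_L)$. The input $X_1$ and the target $X_{L+1}=y$ are fixed. Scalar functions act entrywise, and $\Psi$ is the sum of $\psi$ over all entries. Biases are left implicit. To include them, append a fixed row of ones to $X_l$ wherever it multiplies $W_l$.

## 2 RELATED WORK ON LIFTED TRAINING

Lifted training with quadratic penalties goes back to Carreira-Perpiñán & Wang (2014), and Zeng et al. (2019) analyze block coordinate descent for such objectives through the KL property. Fenchel-type penalties were developed by Gu et al. (2020) and Wang & Benning (2023). The batched algorithm of Gu et al. already follows a forward pass by a backward sweep. Frerix et al. (2018) show that a sweep of this kind on a quadratic penalty reproduces backpropagation. In predictive coding, Song et al. (2020) exploit the fact that a layer initialized by the forward pass stays still until the output error reaches it. We use the same fact.

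Our optimization tools are standard. Lemma 1 is a form of the sufficient decrease inequality for Bregman gradient steps (see Bolte et al., 2018, Lemma 4.1 and Remark 4.1). The KL summation argument, and its localization at one limit point, follow Attouch et al. (2013). We prove both in the form needed here.

The closest work is Anonymous (2026), which contains the only other proof of these results that we know of. From it we take the setting, the use of Assumption 2 to pay for the reset, and the observation that the last activation update forces the backpropagated error to vanish in the limit. Our contribution is the common treatment of the updates and the choice of points at which gradients are evaluated.

## 3 LIFTED TRAINING VIA FENCHEL-YOUNG GAPS

**Assumption 1** (Activation function)**.** We have $\sigma(u)=\arg\min_v\{\psi(v)-uv\}$, where $\psi:\mathbb R\to\,]-\infty,+\infty]$ is Legendre and $1/L_\sigma$-strongly convex.

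The associated gap is $B_\Psi(U,V)=\Psi^*(U)+\Psi(V)-\langle U,V\rangle$. As in the original paper, the loss is a finite Fenchel-Young loss $B_\Phi(\cdot,y)\ge0$ whose gradient $\nabla\Phi^*-y$ is $L_{\nabla\Phi^*}$-Lipschitz, and the guarantees concern unregularized weights.

**Definition 1** (Objectives)**.** Fix $\mu_1,\dots,\mu_{L-1}>0$. The lifted objective is

$$\mathcal F=\sum_{l=1}^Lf_l,\qquad f_l=\mu_lB_\Psi(W_lX_l,X_{l+1})\quad(l<L),\qquad f_L=B_\Phi(W_LX_L,y).$$

The forward pass $P(W)=(P_2,\dots,P_L)$ is given by $P_1=X_1$ and $P_{l+1}=\sigma(W_lP_l)$. The original objective is

$$J(W)=f_L(W,P(W))=\mathcal F(W,P(W)).$$

To treat all layers alike, set $\mu_L=1$ and

$$(\sigma_l,\kappa_l)=\begin{cases}(\sigma,L_\sigma),&l<L,\\(\nabla\Phi^*,L_{\nabla\Phi^*}),&l=L,\end{cases}\qquad R_l=\sigma_l(W_lX_l)-X_{l+1}.$$

Then

$$\nabla_{W_l}f_l=\mu_lR_lX_l^\top,\qquad\nabla_{X_l}f_l=\mu_lW_l^\top R_l.\tag{1}$$

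The first is $\mu_l\kappa_l\|X_l\|^2$-Lipschitz in $W_l$, and the second is $\mu_l\kappa_l\|W_l\|_2^2$-Lipschitz in $X_l$.

## 4 THE ALGORITHM AS A SINGLE TYPE OF STEP

In this notation, iteration $k$ of full-batch LIFTY maps $z^k=(W^k,X^k)$ to $z^{k+1}$ as follows.

> **Algorithm 1** LIFTY (Anonymous, 2026), one iteration
>
> 1. Reset $X\leftarrow P(W)$.
> 2. Visit each $l\in\{2,\dots,L\}$ once, and set $X_l\leftarrow\sigma\big(W_{l-1}X_{l-1}-\alpha_l^{-1}\nabla_{X_l}f_l\big)$.
> 3. For each $l\in\{1,\dots,L\}$, set $W_l\leftarrow W_l-(\gamma_l^k/\mu_l)\nabla_{W_l}f_l$.

Here $\gamma_l^k>0$, $\alpha_L=\mu_{L-1}$, and $\alpha_l=\mu_{l-1}+\mu_lL_\sigma^2\|W_l\|_2^2$ for $l<L$. The proofs also apply if $\alpha_l$ is defined with the Frobenius norm. We allow any order in step 2.

Every update in steps 2 and 3 minimizes a linearization of $f_l$ plus a strongly convex function that vanishes at the current point. One inequality therefore covers them all.

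**Lemma 1** (One step)**.** Let $f$ have an $M$-Lipschitz gradient, and let $\rho$ be $m$-strongly convex with $\rho(x)=0$. If $x^+$ minimizes $\rho+\langle\nabla f(x),\cdot-x\rangle$, then

$$f(x^+)+\rho(x^+)\le f(x)-\tfrac{m-M}{2}\|x^+-x\|^2.$$

## 5 CONVERGENCE GUARANTEES

We keep the original assumptions on the reset and on the step sizes.

**Assumption 2** (Forward pass decrease)**.** For all $k\ge1$, $J(W^k)\le\mathcal F(z^k)+\varepsilon_k$, where $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k<\infty$.

**Assumption 3** (Step sizes)**.** There are $c_w,c_x>0$ such that, for all $l$ and $k$,

$$\frac1{\gamma_l^k}-\frac{\kappa_l}2\|X_l^{k+1}\|^2\ge c_w,\qquad\frac{\mu_{L-1}}{L_\sigma}-\kappa_L\|W_L^k\|_2^2\ge2c_x.$$

The first result covers Theorems 1 and 2 of Anonymous (2026).

**Theorem 1** (Limit points)**.** *Under Assumptions 1–3, let $z^*=(W^*,X^*)$ be a limit point of $(z^k)$.*

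*(i) We have $X^*=P(W^*)$. The gradients $\nabla\mathcal F(z^*)$ and $\nabla J(W^*)$ exist, and all their blocks vanish except possibly the $W_L$ block.*

*(ii) If $\inf_k\gamma_L^k>0$, then $\nabla\mathcal F(z^*)=0$ and $\nabla J(W^*)=0$.*

In particular, $J$ is differentiable at $W^*$ even for a nonsmooth activation such as leaky ReLU. The second result covers their Theorem 3.

**Theorem 2** (Convergence of the iterates)**.** *Under Assumptions 1–3, suppose that $\inf_k\gamma_L^k>0$ and that $\varepsilon_k=0$ for all large $k$. If $(z^k)$ has a limit point $z^*$ at which $\mathcal F$ has the KL property, then $\sum_k\|z^{k+1}-z^k\|<\infty$ and $z^k\to z^*$. The limit is stationary for $\mathcal F$, and its weights are stationary for $J$.*

**Remark 1** (Comparison with the original statements)**.** The original theorems assume bounded iterates, which ensures that a limit point exists. Their Theorem 3 also fixes the order $L,\dots,2$ and bounds every step size from below. We need none of these restrictions. Two points about the output layer do need care.

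- The lower bound on $\gamma_L^k$ is stated only in their Theorem 3. The proof of their Theorem 1 uses it as well, when it infers a vanishing gradient from vanishing weight updates.
- Their Theorem 1 prints $L_\sigma$ in the weight-step condition for every $l$. For $l=L$ we use $L_{\nabla\Phi^*}$, as do their Remark 5 and the proof of their Theorem 3.

Section 6 shows that the conclusion can fail without either condition.

Both theorems rest on two intermediate states of an iteration. Let

$$\hat z^k=(W^k,P(W^k)),\qquad d_k=\|z^{k+1}-\hat z^k\|,$$

and let $\tilde z^k$ be $\hat z^k$ with only its last activation replaced by $X_L^{k+1}$.

**Proposition 1** (Descent)**.** Under Assumptions 1 and 3, there is $a>0$ such that, for all $k$,

$$\mathcal F(z^{k+1})\le J(W^k)-ad_k^2,\qquad\mathcal F(z^{k+1})\le\mathcal F(\tilde z^k)\le J(W^k).\tag{2}$$

## 6 A CONTROLLED STUDY OF THE OUTPUT STEP SIZE

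This section supports Remark 1 and is not used in the proofs. Consider a scalar network without biases, with $L=2$, $X_1=0$, $y=1$, $\mu_1=1$, $\gamma_1^k=1$ and the squared loss. Take $\psi(v)=4(v-1)^2$, so that $\sigma(u)=1+u/8$, $L_\sigma=1/8$ and $\kappa_2=1$. The weight $W_1$ never moves. Writing $w=W_2$, $x=X_2$ and $\gamma_k=\gamma_2^k$, we have

$$\mathcal F=\tfrac12(wx-1)^2+4(x-1)^2,\qquad J=\tfrac12(w-1)^2,$$

$$x_{k+1}=1-\tfrac18w_k(w_k-1),\qquad w_{k+1}=w_k-\gamma_k(w_kx_{k+1}-1)x_{k+1}.$$

Both runs below are bounded with $|w_k|\le2$, so the second condition of Assumption 3 holds with $c_x=2$.

**Vanishing steps.** Start from $w_0=-1$. With $t=2^{-k}$, choose $\gamma_k=t/\big(2x_{k+1}(1+tx_{k+1})\big)$. By induction, $w_k=-t$ and $q:=x_{k+1}-1=-t(1+t)/8\in[-\frac14,0[$. Thus $\gamma_k\le2/3$, and Assumption 3 holds with $c_w=1$. Assumption 2 holds with $\varepsilon_k=0$, because at $(w,x)=(-t/2,1+q)$,

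$$\mathcal F-J\ge q\big(w(w-1)+4q\big)=-qt^2/4\ge0.$$

Yet $(w_k,x_k)\to(0,1)$, where $\partial_w\mathcal F=J'=-1$.

**The hidden-layer constant.** Start from $w_0=0$ and alternate the steps $2$ and $16/3$. Then $(w_k,x_k)$ alternates between $(2,1)$ and $(0,\frac34)$. The quantity $1/\gamma_k-\frac{L_\sigma}2x_{k+1}^2$ alternates between $\frac7{16}$ and $\frac{39}{256}$, so the condition printed with $L_\sigma$ holds. At the two points $\mathcal F-J$ equals $0$ and $\frac14$, so Assumption 2 holds too. Yet the limit point $(0,\frac34)$ is neither stationary nor consistent with the forward pass.

## 7 CONCLUSION

The full-batch guarantees of LIFTY follow from one descent inequality and a gradient computation at the top of the network. No gradient estimate has to be carried through the hidden layers. Assumption 2 remains a hypothesis on the trajectory, as in the original work, and finding verifiable conditions that imply it is a natural next step.

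## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## REFERENCES

Anonymous. Principled backpropagation-free training via layerwise Fenchel-Young lifting. Under review at ICLR 2027, 2026.

Hédy Attouch, Jérôme Bolte, and Benar Fux Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

Heinz H. Bauschke and Patrick L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

Jérôme Bolte, Shoham Sabach, Marc Teboulle, and Yakov Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM Journal on Optimization*, 28(3), 2018. arXiv:1706.06461.

Miguel Carreira-Perpiñán and Weiran Wang. Distributed optimization of deeply nested systems. In *AISTATS*, 2014.

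Thomas Frerix, Thomas Möllenhoff, Michael Moeller, and Daniel Cremers. Proximal backpropagation. In *ICLR*, 2018. arXiv:1706.04638.

Fangda Gu, Armin Askari, and Laurent El Ghaoui. Fenchel lifted networks: A Lagrange relaxation of neural network training. In *AISTATS*, 2020. arXiv:1811.08039.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Yuhang Song, Thomas Lukasiewicz, Zhenghua Xu, and Rafal Bogacz. Can the brain do backpropagation? Exact implementation of backpropagation in predictive coding networks. In *NeurIPS*, 2020.

Xiaoyu Wang and Martin Benning. Lifted Bregman training of neural networks. *Journal of Machine Learning Research*, 24(232):1–51, 2023.

Jinshan Zeng, Tim Tsz-Kit Lau, Shaobo Lin, and Yuan Yao. Global convergence of block coordinate descent in deep learning. In *ICML*, 2019. arXiv:1803.00225.

## A MATHEMATICAL FACTS AND REMINDERS

A proper, lower semicontinuous, convex function is *Legendre* if it is essentially smooth and essentially strictly convex. Under Assumption 1, $\psi^*$ is finite and $\sigma=(\psi^*)'$ is $L_\sigma$-Lipschitz (Bauschke & Combettes, 2017, Theorem 18.15). Moreover, $\sigma$ is a homeomorphism from $\mathbb R$ onto $\operatorname{int}\operatorname{dom}\psi$ with inverse $\psi'$ (Rockafellar, 1970, Theorem 26.5). We use three consequences.

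- $B_\Psi(U,\cdot)$ is $1/L_\sigma$-strongly convex, with minimum $0$ attained at $\sigma(U)$.
- $P$ is Lipschitz on bounded sets.
- Each $f_l$ is $C^1$ near any point whose activations lie in the range of $\sigma$. This includes $\tilde z^k$ and every $(W,P(W))$.

**Definition 2** (KL property)**.** Let $\mathcal F$ be $C^1$ near $z^*$. It has the KL property at $z^*$ if there are $\eta>0$, a neighborhood $N$ of $z^*$, and a continuous concave function $\varphi$ on $[0,\eta[$, with $\varphi(0)=0$ and a positive continuous derivative on $]0,\eta[$, such that

$$\varphi'\big(\mathcal F(z)-\mathcal F(z^*)\big)\,\|\nabla\mathcal F(z)\|\ge1\quad\text{whenever } z\in N\text{ and }0<\mathcal F(z)-\mathcal F(z^*)<\eta.$$

## B PROOFS

### B.1 UPDATING RULES

*Proof of Lemma 1.* The minimized function is $m$-strongly convex and vanishes at $x$, so

$$\rho(x^+)+\langle\nabla f(x),x^+-x\rangle\le-\tfrac m2\|x^+-x\|^2.$$

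Add the smoothness bound $f(x^+)\le f(x)+\langle\nabla f(x),x^+-x\rangle+\frac M2\|x^+-x\|^2$. □

*Proof of Proposition 1.* For $j<L$, a visit to $X_j$ changes nothing while $X_{j-1},X_j,X_{j+1}$ have their forward values, since then $R_j=0$. Hence none of $X_2,\dots,X_l$ moves before the visit to $X_l$. In particular, the state just after the visit to $X_L$ is $\tilde z^k$.

**Activations.** When $X_l$ is visited, it therefore equals $\sigma(U)$ with $U=W_{l-1}X_{l-1}$. Take $\rho=\alpha_lB_\Psi(U,\cdot)$. Since $\rho+\langle g,\cdot\rangle$ is minimized at $\sigma(U-g/\alpha_l)$, the update is the step of Lemma 1 with $f=f_l$. The terms of $\mathcal F$ that contain $X_l$ sum to $f_l+(\mu_{l-1}/\alpha_l)\rho\le f_l+\rho$, and $\rho=0$ before the update. So $\mathcal F$ drops by at least the squared displacement times

$$\frac12\Big(\frac{\alpha_l}{L_\sigma}-\mu_l\kappa_l\|W_l\|_2^2\Big)\ge\begin{cases}\mu_{l-1}/(2L_\sigma),&l<L,\\c_x,&l=L.\end{cases}$$

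**Weights.** Only $f_l$ contains $W_l$, and the update is the step of Lemma 1 with $\rho=\frac{\mu_l}{2\gamma_l^k}\|\cdot-W_l^k\|^2$. So $\mathcal F$ drops by at least the squared displacement times $\mu_l\big(1/\gamma_l^k-\frac{\kappa_l}2\|X_l^{k+1}\|^2\big)\ge\mu_lc_w$.

Let $a$ be the smallest of these lower bounds. The updates lead from $\hat z^k$ through $\tilde z^k$ to $z^{k+1}$ and change each block once. Since $\mathcal F(\hat z^k)=J(W^k)$, this proves (2). □

### B.2 FULL-BATCH CONVERGENCE

Equation (2) and Assumption 2 give $ad_k^2\le J(W^k)-J(W^{k+1})+\varepsilon_{k+1}$. Summing and using $J\ge0$ shows that $d_k\to0$.

*Proof of Theorem 1.* Take a subsequence along which $z^{k+1}\to z^*$. Along it $\hat z^k\to z^*$ as well, so $X^*=P(W^*)$. Passing to the limit in the update of $X_L$ gives

$$\sigma(W_{L-1}^*X_{L-1}^*)=X_L^*=\sigma\big(W_{L-1}^*X_{L-1}^*-\mu_{L-1}^{-1}\nabla_{X_L}f_L(z^*)\big).$$

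Since $\sigma$ is injective, $\nabla_{X_L}f_L(z^*)=0$. The only block of $\nabla f_L(z^*)$ that can be nonzero is thus $G:=\nabla_{W_L}f_L(z^*)$.

The function $\mathcal F-f_L$ is nonnegative and vanishes at $z^*$, so $\nabla\mathcal F(z^*)=\nabla f_L(z^*)$. As $P$ is Lipschitz near $W^*$, the first-order expansion of $f_L$ at $z^*$ also gives

$$J(W)=f_L(W,P(W))=J(W^*)+\langle G,W_L-W_L^*\rangle+o(\|W-W^*\|).$$

This proves (i). Finally, $\|\nabla_{W_L}f_L(W^k,X^{k+1})\|\le d_k/\gamma_L^k$ by the update of $W_L$. If $\inf_k\gamma_L^k>0$, then $G=0$, which proves (ii). □

*Proof of Theorem 2.*

**Step 1 – The gradient at $\tilde z^k$.** At this point $f_1,\dots,f_{L-2}$ are zero, hence minimal, so $\nabla\mathcal F=\nabla f_{L-1}+\nabla f_L$. Write $W=W^k$, $P_l=P_l(W^k)$ and $Q=X_L^{k+1}-P_L$, so that $R_{L-1}=-Q$. By (1) and the updates of $X_L$ and $W_L$, the only blocks that can be nonzero are

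$$\begin{aligned}\nabla_{W_{L-1}}\mathcal F&=-\mu_{L-1}QP_{L-1}^\top,&\nabla_{X_{L-1}}\mathcal F&=-\mu_{L-1}W_{L-1}^\top Q\quad(\text{if }L>2),\\ \nabla_{W_L}\mathcal F&=(W_L^k-W_L^{k+1})/\gamma_L^k,\quad&\nabla_{X_L}\mathcal F&=W_L^\top\big[\sigma_L(W_L(P_L+Q))-\sigma_L(W_LP_L)\big].\end{aligned}$$

The last formula uses $\nabla_{X_L}f_{L-1}=\mu_{L-1}\big(\sigma^{-1}(X_L^{k+1})-W_{L-1}P_{L-1}\big)=-\nabla_{X_L}f_L(\hat z^k)$. Hence there is $b>0$ such that

$$\|\nabla\mathcal F(\tilde z^k)\|\le bd_k\qquad\text{whenever }\|W^k-W^*\|\le1.\tag{3}$$

**Step 2 – The KL inequality.** Take $\eta,N,\varphi$ from Definition 2, and put $r_k=J(W^k)-J(W^*)$. Theorem 1 gives $\mathcal F(z^*)=J(W^*)$. So, for large $k$, (2) and Assumption 2 give

$$r_{k+1}\le r_k-ad_k^2,\qquad r_{k+1}\le\mathcal F(\tilde z^k)-\mathcal F(z^*)\le r_k.\tag{4}$$

A subsequence of $(r_k)$ tends to $0$ by continuity of $J$, so $r_k$ eventually decreases to $0$. From now on, $k$ is large enough that (4) holds and $r_k<\eta$. If some such $r_k$ is zero, then $d_j=0$ for all $j\ge k$ and we may skip to Step 4. So assume that all are positive.

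Choose $\delta\in\,]0,1]$ such that $\tilde z^k\in N$ whenever $\|W^k-W^*\|\le\delta$ and $d_k\le\delta$. This is possible because $P$ is continuous and $\|\tilde z^k-\hat z^k\|\le d_k$. For such $k$, the KL inequality at $\tilde z^k$, together with (3), (4) and the monotonicity of $\varphi'$, gives $\varphi'(r_{k+1})\,bd_k\ge1$. By concavity,

$$\varphi(r_{k+1})-\varphi(r_{k+2})\ge\frac{a\,d_{k+1}^2}{b\,d_k}\ge\frac ab\,(2d_{k+1}-d_k).$$

With $s_k=d_k+\frac ba\varphi(r_{k+1})$, this reads

$$d_{k+1}\le s_k-s_{k+1}.\tag{5}$$

**Step 3 – The iterates stay near $z^*$.** Let $V_k=\|W^{k+1}-W^*\|+s_k$. If $V_k\le\delta$, then $d_k\le\delta$ and $\|W^k-W^*\|\le\delta$. So (5) holds, and

$$V_{k+1}\le\|W^{k+1}-W^*\|+d_{k+1}+s_{k+1}\le V_k.$$

Since $\liminf_kV_k=0$, induction shows that (5) holds for all large $k$. Summing it gives $\sum_kd_k<\infty$.

**Step 4 – Finite length.** As $\|W^{k+1}-W^k\|\le d_k$, the weights stay in a bounded set, on which $W\mapsto(W,P(W))$ is $C$-Lipschitz for some $C$. Therefore

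$$\|z^{k+1}-z^k\|\le d_k+\|\hat z^k-\hat z^{k-1}\|+d_{k-1}\le d_k+(C+1)\,d_{k-1}.$$

The right side is summable, so $(z^k)$ has finite length and converges to its limit point $z^*$. Stationarity follows from Theorem 1(ii). □
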